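# Tight Nonparametric Rates for Shrinkage in Gradient Boosting with Completely Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting multiplies each new tree by a learning rate. Friedman observed in 2001 that small rates improve prediction, and left the reason open. We resolve this question for least-squares boosting of completely random trees, in any fixed depth and dimension. With $n$ samples and a constant rate $\gamma$, the risk is at least $\sqrt{\gamma/n}$ for every non-constant target that the trees can represent and every number of trees. A fixed rate therefore never beats $n^{-1/2}$, however smooth the target. For targets of smoothness $s$, the optimal risk $n^{-2s/(2s+1)}$ is reached if and only if $\gamma\le n^{-(2s-1)/(2s+1)}$. We also find the best learning-rate schedule. Non-increasing schedules need $n$ trees to reach the optimal risk. A geometrically increasing schedule needs only $n^{\max(2,2s-1)/(2s+1)}$, and no schedule needs fewer. All statements hold up to logarithmic factors. The proofs adapt the regularity functions that Berthier, Bach and Gaillard introduced for noiseless stochastic gradient descent.

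## 1 Introduction

Gradient boosting builds a predictor by repeatedly fitting a small regression tree to the current residuals. Each tree is multiplied by a learning rate before it is added, a device called *shrinkage*. Friedman [11] found that shrinkage lowers the test error even when the number of trees is tuned for each rate, and he left the explanation open. The theory of early stopping does not account for this. When the weak learner is a fixed linear smoother, the risk depends essentially on the sum of the learning rates [4, 20], so halving the rate and doubling the number of steps gains nothing.

This raises three questions. Is shrinkage needed to reach the optimal statistical rate? How small must the learning rate be? How should it vary along the iterations? We answer them for completely random trees, whose splits are drawn independently of the data. These trees are a standard model in the theory of forests and boosting [3, 7, 8].

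Our starting point is the work of Berthier, Bach and Gaillard [2] on stochastic gradient descent (SGD) without label noise. They show that irregular feature vectors slow SGD down even when the optimum is very regular. Boosting with random trees is also a product of i.i.d. operators, and its feature vectors are the indicators of the leaves. These are discontinuous, so each tree leaves jumps in the fit, which later trees erode only slowly. Running long enough to erode them overfits the labels. The jumps must therefore be small from the start.

**Contributions.** In Section 2, we bound the risk from above and from below for general learning-rate schedules. Besides the usual bias and variance, both bounds contain a term that measures the jumps of the early trees. In Section 3.1, we deduce the threshold on a constant learning rate. In Section 3.2, we determine the best risk achievable with a given number of trees, and show that a geometric warm-up attains it. Section 4 treats targets that the trees cannot represent. The results concern the out-of-sample risk of the actual iteration, on a random design with possibly dependent coordinates.

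**Comparison to the existing literature on shrinkage.** Small steps have been connected to the lasso path [10], to consistency [21] and to large margins [17]. For worst-case dictionaries, they improve the approximation rate of matching pursuit [14]. To our knowledge, no earlier work shows that the learning rate changes the nonparametric convergence exponent of tree boosting.

The closest results concern randomized trees. Dombry and Duchamps [7] prove that, for a fixed sample and on bounded time intervals, boosting approaches a limiting flow at speed $\sqrt\gamma$. They then study the large-sample behavior of this flow [8, 9], in which the learning rate no longer appears. Ustimenko et al. [19] bound the distance between boosting and kernel ridge regression, with a term proportional to $\gamma$. These works allow softmax splits, which we do not, but their upper bounds cannot show that shrinkage is necessary. The statistical rates of [12, 13] are proved for empirical risk minimizers over tree ensembles and do not involve a learning rate. The recent preprint [22] addresses the trade-off between step size and number of trees in high dimension, whereas our dimension is fixed.

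## 2 Boosting with random trees

### 2.1 Setting and main results

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f_*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=\sigma^2>0 .$$
The law $\mu$ of $X$ has a density $p$ on $[0,1]^d$ with $0<p_-\le p\le p_+$. We write $L=\log n$.

A *completely random tree* of depth $D\ge1$ is obtained from $[0,1]^d$ by $D$ rounds of splitting. In each round, every cell independently picks a uniform coordinate and a uniform threshold along its side in that coordinate. The result is a partition $\Pi$ into $2^D$ boxes, called leaves.

Let $\Pi_1,\dots,\Pi_T$ be independent trees, independent of the data. Let $\gamma_1,\dots,\gamma_T\in(0,1]$ be a deterministic schedule. Boosting starts from $F_0=0$ and sets
$$F_t=F_{t-1}+\gamma_t\sum_{B\in\Pi_t}\frac{\sum_{i:X_i\in B}\,(Y_i-F_{t-1}(X_i))}{\#\{i:X_i\in B\}+L^2}\,\mathbf 1_B .$$
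The term $L^2$ is a ridge penalty on the leaf values, as in [5]. We define the risk and the elapsed time by
$$\mathcal R(f_*)=\mathbb E\|F_T-f_*\|^2_{L^2(\mu)},\qquad \tau_t=1+\gamma_1+\dots+\gamma_t,\qquad \tau=\tau_T .$$

Let $\phi_j$, $j\in\mathbb N^d$, be the orthonormal tensor Legendre polynomials on $[0,1]^d$. Let $\mathcal J$ be the set of indices with at most $D$ non-zero entries. The closed span $\mathcal F$ of $(\phi_j)_{j\in\mathcal J}$ consists of the sums of functions of at most $D$ variables. It contains the indicator of every leaf, and it is all of $L^2$ when $D\ge d$. With $\pi(j)=\prod_i\max(1,j_i)$, set
$$\|f\|_{(s)}^2=\sum_{j\in\mathcal J}\pi(j)^{2s}\langle f,\phi_j\rangle^2,\qquad \mathcal W^s=\{f\in\mathcal F:\ \|f\|_{(s)}\le1,\ \|f\|_\infty\le1\},$$
and $\mathcal R_s=\sup_{f_*\in\mathcal W^s}\mathcal R(f_*)$. For integer $s$, the class $\mathcal W^s$ contains a ball of the Sobolev space of mixed smoothness $s$ in $\mathcal F$, without boundary conditions. The minimax risk on that ball is $n^{-2s/(2s+1)}$ up to logarithms [15].

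We write $a\lesssim b$ if $a\le L^c\,b$ for all $n\ge n_0$, and $a\approx b$ if $a\lesssim b\lesssim a$. The numbers $c,n_0$ may depend on $d,D,s,p,\sigma$, and on $f_*$ in statements about a single target. They never depend on $T$ or on the schedule.

**Theorem 1 (upper bound).** *Assume that*

*(a) (regularity of the target) $s>1/2$, and*

*(b) (regularity of the design) either $s\le1$ or $p\in C^\infty([0,1]^d)$.*

*There is a constant $c_0$ such that, if $\max_t\gamma_t\le L^{-c_0}$ and $\tau\le nL^{-c_0}$, then*
$$\mathcal R_s\ \lesssim\ \frac1{\tau^{s}}+\frac{\sqrt\tau}{n}+\frac1{\sqrt\tau}\sum_{t=1}^T\frac{\gamma_t^2}{\tau_t^{\,s+1/2}} .$$

**Theorem 2 (lower bound).** *Consider any $T$ and any schedule in $(0,1]$, and let $\bar\tau=\min(\tau,n)$.*

1. *(every target) Let $f_*\in\mathcal F$ be bounded and non-constant. There is $\delta\in(0,1)$, independent of $n$, $T$ and the schedule, with the following property. If $\tau\le1+\delta$, then $\mathcal R(f_*)\gtrsim1$. Otherwise, with $t_0=\min\{t:\tau_t>1+\delta\}$,*
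$$\mathcal R(f_*)\ \gtrsim\ \frac{\sqrt{\bar\tau}}{n}+\frac1{\sqrt{\bar\tau}}\sum_{t=1}^{t_0}\gamma_t^2 .$$
2. *(worst target) For every $s>1/2$, $\mathcal R_s\gtrsim\bar\tau^{-s}$.*

The terms $\tau^{-s}$ and $\sqrt\tau/n$ are the usual bias and variance, and they see the schedule only through its sum. The last term is the cost of the jumps. A tree added while the residual is still of order one creates jumps of height about $\gamma_t$. By time $\tau$, a jump has been repaired only outside a layer of width about $\tau^{-1/2}$. It thus contributes $\gamma_t^2/\sqrt\tau$, whatever the smoothness of the target.

**Remark 1 (scope).** The last terms of the two theorems differ for general schedules, but the bounds match in each optimization of Section 3. Theorem 2 allows all rates up to $1$, while Theorem 1 requires them to be logarithmically small. For a rate that does not depend on $n$, we prove only the lower bound.

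Theorems 1 and 2 are proved in Appendices D and E.

### 2.2 Regularity functions and general results

On the sample, the residuals follow $r_t=(I-\gamma_tP_t)r_{t-1}$, where the $P_t$ are i.i.d. symmetric matrices with $0\preccurlyeq P_t\preccurlyeq I$. Consider any such recursion on a Euclidean space, with $r_0$ deterministic. Set $H=\mathbb EP_t$, $\bar r_t=\mathbb Er_t$ and $\xi_t=r_t-\bar r_t$. Fix $0<\lambda_0\le1/\tau$ and let $A=H+\lambda_0I$. Following [2], we track a family of power norms, together with their dissipations:
$$\varphi_t(\beta)=\mathbb E\langle\xi_t,A^{-\beta}\xi_t\rangle,\qquad \psi_t(\beta)=\mathbb E\langle\xi_t,HA^{-\beta}\xi_t\rangle=\varphi_t(\beta-1)-\lambda_0\varphi_t(\beta).$$

**Theorem 3 (upper bound on the fluctuations).** *Assume that for some $\alpha\in(0,1)$ and $R\ge1$,*
$$\mathbb E[P_tA^{-\alpha}P_t]\preccurlyeq R\,HA^{-\alpha},\tag{1}$$
*and that $\max_t\gamma_t\le1/R$. Then*

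1. $\displaystyle \varphi_T(\alpha)+\sum_{t=1}^T\gamma_t\psi_{t-1}(\alpha)\le\Phi$,
2. $\displaystyle \varphi_T(0)+\frac1\tau\sum_{t=1}^T\gamma_t\tau_t\psi_{t-1}(0)\le\frac8{1-\alpha}\,\frac{\Phi}{\tau^\alpha}+\frac{2\Phi'}{\tau}$,

*where $\Phi=R\sum_t\gamma_t^2\langle\bar r_{t-1},H^{1-\alpha}\bar r_{t-1}\rangle$ and $\Phi'=\sum_t\gamma_t^2\tau_t\langle\bar r_{t-1},H\bar r_{t-1}\rangle$.*

The proof, in Appendix A, uses the strategy of [2]: keep a strong norm bounded, then interpolate to obtain decay. We apply it to the fluctuation $\xi_t$, so that the bound becomes small with the learning rates. Condition (1) relaxes the feature regularity assumption of [2], in order to accommodate arbitrarily small leaves. We show that trees satisfy it with $\alpha=1/2$ and $R$ a power of $\log n$.

## 3 Applications

### 3.1 Constant learning rates

**Corollary 1.** *Let $\gamma_t=\gamma\in(0,1]$ for all $t$.*

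1. *For every bounded non-constant $f_*\in\mathcal F$, $\ \inf_T\mathcal R(f_*)\gtrsim\sqrt{\gamma/n}$.*
2. *Under (a) and (b), if $\gamma\le L^{-c_0}$, then $\ \inf_T\mathcal R_s\approx n^{-2s/(2s+1)}+\sqrt{\gamma/n}$.*

*Proof.* For the lower bounds, we may assume $\tau>1+\delta$. Then $\sum_{t\le t_0}\gamma_t^2\ge\delta\gamma$, and $\sqrt{\bar\tau}/n+\gamma/\sqrt{\bar\tau}\ge\sqrt{\gamma/n}$. This applies in particular to $f_*(x)=x_1$, which lies in every $\mathcal W^s$. Moreover, $\bar\tau^{-s}+\sqrt{\bar\tau}/n\ge n^{-2s/(2s+1)}$.

For the upper bound, the sum in Theorem 1 is at most $\gamma/(s-1/2)$. Take the largest $T$ such that $\tau\le\max(n^{2/(2s+1)},\gamma n)$. ∎

The optimal risk is thus reached exactly when $\gamma\lesssim n^{-(2s-1)/(2s+1)}$. For example, take $f_*(x)=x_1$ and a uniform design. With $\gamma=1$ or $\gamma=0.1$, no number of trees gives an exponent better than $1/2$. With $\gamma=1/n$, every exponent below $1$ is achieved.

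### 3.2 Optimal schedules for a given number of trees

Small rates require many trees. Since Theorem 2 penalizes the early ones, it is natural to let the rate grow.

**Corollary 2.** *Assume (a) and (b), and fix any $T\ge1$.*

1. *The infimum of $\mathcal R_s$ over non-increasing schedules is $\approx\min(n,T)^{-2s/(2s+1)}$. A constant schedule attains this order.*
2. *The infimum of $\mathcal R_s$ over all schedules is*
$$\approx\ n^{-2s/(2s+1)}+T^{-\min(s,3/2)}+(nT)^{-1/2}.$$
*A geometrically increasing schedule attains this order.*

*Proof.* For the lower bounds, apply Theorem 2 with $f_*(x)=x_1$. We may assume $\tau>1+\delta$. By Cauchy–Schwarz, $\sum_{t\le t_0}\gamma_t^2\ge\delta(\tau_{t_0}-1)/t_0$. For a non-increasing schedule, this is at least $\delta(\tau-1)/T\ge\delta^2\tau/(2T)$. For any schedule, it is at least $\delta^2/T$. We obtain, respectively,
$$\mathcal R_s\gtrsim\bar\tau^{-s}+\sqrt{\bar\tau}\Big(\frac1n+\frac1T\Big)\qquad\text{and}\qquad \mathcal R_s\gtrsim\bar\tau^{-s}+\frac{\sqrt{\bar\tau}}n+\frac1{T\sqrt{\bar\tau}} .\tag{2}$$
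Since $\bar\tau\le2T$, both lower bounds follow. The right-hand sides of (2) have the announced orders when $\bar\tau$ equals, respectively,
$$\tau_*=\min(n,T)^{2/(2s+1)}\qquad\text{and}\qquad\tau_*=\min\big(T,\ \max(n^{2/(2s+1)},n/T)\big).$$

For the upper bounds, note that $1\le\tau_*\le\min(n,T)$ and take $\tau=1+\tau_*L^{-c_0-2}\approx\tau_*$. In case 1, set $\gamma_t=(\tau-1)/T$. Theorem 1 applies, and its last term is $\lesssim\sqrt\tau/T$.

In case 2, set $\tau_t=\tau^{t/T}$, so that $\gamma_t$ grows geometrically. Then $\gamma_t\le\tau_t(\log\tau)/T$. This is at most $L^{-c_0}$, because $\tau\log\tau\le(\tau-1)(1+\log\tau)$. The last term of Theorem 1 is at most
$$\frac{L}{T\sqrt\tau}\int_1^\tau u^{1/2-s}\,du\ \lesssim\ \frac{1+\tau^{3/2-s}}{T\sqrt\tau}\ \le\ \frac1{T\sqrt\tau}+\frac2{\tau^s}.\qquad∎$$

Reaching the optimal risk therefore takes $T\approx n$ trees with the best non-increasing schedule. With a warm-up it takes $T\approx n^{\max(2,2s-1)/(2s+1)}$, which is $\sqrt n$ for $s=3/2$.

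## 4 Robustness to model misspecification

When $D<d$, the regression function need not belong to $\mathcal F$. Suppose that $Y=f^\circ(X)+\varepsilon$, with $\varepsilon$ as before and $f^\circ$ any bounded function. Let $f_*$ be the projection of $f^\circ$ on $\mathcal F$ in $L^2(\mu)$. Since $F_T\in\mathcal F$, the quantity $\mathbb E\|F_T-f_*\|_{L^2(\mu)}^2$ is the excess risk over $\mathcal F$.

**Theorem 4.** *The excess risk satisfies the bound of Theorem 1 if $f_*\in\mathcal W^s$ and the conditions of that theorem hold. It satisfies part 1 of Theorem 2 if $f_*$ is non-constant. The constants may now depend on $f^\circ$.*

The need for shrinkage thus persists as soon as the trees can explain any part of the signal. The proof is in Appendix F.

## 5 Conclusion and research directions

For completely random trees, the learning rate determines the statistical exponent of boosting. The cause is the discontinuity of the weak learner, and it is the first trees that must be shrunk most. Our proofs use the independence of the splits from the data, and a deterministic schedule and stopping time. They do not cover greedy trees. A greedy rule can place a split exactly on an earlier jump, so its behavior may differ. It would be interesting to know how the threshold on the learning rate moves when each split is chosen among a growing number of random candidates.

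## A Proof of Theorem 3

We have $\xi_0=0$ and
$$\xi_t=(I-\gamma_tP_t)\xi_{t-1}-\gamma_t(P_t-H)\bar r_{t-1}.$$
The vector $\xi_{t-1}$ is centered and independent of $P_t$, so the cross term vanishes in $\varphi_t(\beta)$. Moreover, $\mathbb E[(P_t-H)A^{-\beta}(P_t-H)]\preccurlyeq\mathbb E[P_tA^{-\beta}P_t]$. Let $R_0=1$ and $R_\alpha=R$. Using (1), $P_t^2\preccurlyeq P_t$ and $\gamma_tR\le1$, we get for $\beta\in\{0,\alpha\}$
$$\varphi_t(\beta)\le\varphi_{t-1}(\beta)-\gamma_t\psi_{t-1}(\beta)+R_\beta\gamma_t^2\langle\bar r_{t-1},H^{1-\beta}\bar r_{t-1}\rangle.\tag{3}$$
Summing (3) at $\beta=\alpha$ proves conclusion 1, and shows that $\varphi_t(\alpha)\le\Phi$ for all $t\le T$.

The inequality $1\le ux+(ux)^{-\alpha}$ gives $\varphi(0)\le u\varphi(-1)+u^{-\alpha}\varphi(\alpha)$ for all $u>0$. This is an additive form of the log-convexity used in [2]. Taking $u=\tau_t/4$ and using $\lambda_0\tau_t\le1$,
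$$\varphi_{t-1}(0)\le\tfrac13\tau_t\psi_{t-1}(0)+\tfrac{16}3\tau_t^{-\alpha}\Phi .$$
Multiply (3) at $\beta=0$ by $\tau_t=\tau_{t-1}+\gamma_t$ and insert this bound:
$$\tau_t\varphi_t(0)+\tfrac23\gamma_t\tau_t\psi_{t-1}(0)\le\tau_{t-1}\varphi_{t-1}(0)+\tfrac{16}3\Phi\gamma_t\tau_t^{-\alpha}+\gamma_t^2\tau_t\langle\bar r_{t-1},H\bar r_{t-1}\rangle .$$
Since $\sum_t\gamma_t\tau_t^{-\alpha}\le\tau^{1-\alpha}/(1-\alpha)$, summing over $t$ proves conclusion 2. ∎

## B Properties of completely random trees

From now on, $n$ is large, and $c,C$ are positive constants independent of $n$, $T$ and the schedule. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. This norm is equivalent to that of $L^2(\mu)$, and we use it to bound the risk.

We write $|B|$ for the volume of a box, $h_B$ for the Lebesgue mean of $h$ on $B$, and $B(x)$ for the leaf containing $x$. Define a finite measure $\nu$ on boxes by $\int a\,d\nu=\mathbb E\sum_{B\in\Pi}a(B)$, and set
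$$Sa(x)=\int a(B)\mathbf 1_B(x)\,d\nu(B)=\mathbb E\,a(B(x)),$$
$$\Sigma h(x)=\mathbb E\,h_{B(x)},\qquad \Sigma_\mu h(x)=\mathbb E\,\frac{\mu(h\mathbf 1_{B(x)})}{\mu(B(x))}.$$
The operators $\Sigma$ and $\Sigma_\mu$ are averages of orthogonal projections, in $L^2(dx)$ and $L^2(\mu)$ respectively.

### B.1 Spectrum

Say that $a$ has *degree $k\in\mathbb N^d$* if $a(\prod_i[y_i,z_i])$ is a polynomial that is symmetric in each pair $(y_i,z_i)$ and of degree at most $k_i$ in that pair. For instance, $B\mapsto(\phi_k)_B$ has degree $k$.

**Lemma 1.** *If $a$ has degree $k$, then $Sa$ is a polynomial of degree at most $k_i$ in each $x_i$.*

*Proof.* Averaging over one split of the side $[y,z]\ni x$ maps a function $g(y,z,x)$ to
$$\frac1{z-y}\Big[\int_x^zg(y,u,x)\,du+\int_y^xg(u,z,x)\,du\Big].$$
Suppose that $g$ is a polynomial of total degree at most $m$, symmetric in $(y,z)$. The bracket has degree at most $m+1$ and is antisymmetric in $(y,z)$, hence divisible by $z-y$. The quotient is again symmetric and of degree at most $m$. Apply this in the chosen coordinate at each of the $D$ splits, and evaluate at the unit cube. ∎

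**Lemma 2.** *We have $\Sigma\phi_j=\lambda_j\phi_j$, where $\lambda_j=0$ for $j\notin\mathcal J$ and*
$$c\,\pi(j)^{-2}\le\lambda_j\le C\,\pi(j)^{-2}\log^D(e\pi(j))\qquad\text{for }j\in\mathcal J .$$

*Proof.* Let $\Sigma^{(k)}$ be the operator for $d=1$ and depth $k$. It is self-adjoint and does not raise degrees, by Lemma 1. Hence $\Sigma^{(k)}\phi_j=\lambda^{(k)}_j\phi_j$, with eigenvalue $1$ for $j=0$.

Evaluate this identity at $x=0$. A uniform point of the leaf of $0$ is a product of $k+1$ independent uniform variables, with density $\log^k(1/x)/k!$. For $j\ge1$ and $|\omega|<1$, this gives
$$\sum_{k\ge0}\lambda_j^{(k)}\omega^k=\int_0^1x^{-\omega}\frac{\phi_j(x)}{\phi_j(0)}\,dx=\frac{\omega}{j(j+1)}\prod_{i=1}^{j-1}\Big(1+\frac\omega i\Big)\prod_{i=1}^{j+1}\Big(1-\frac\omega i\Big)^{-1}.$$
For the last equality, both sides are rational in $\omega$, vanish at infinity, and have simple poles at $1,\dots,j+1$. Both vanish at $0,-1,\dots,1-j$, the integral by orthogonality. Both are equivalent to $1/(1-\omega)$ at $\omega=1$.

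Reading off coefficients gives $\lambda_j^{(0)}=0$ and, for $k\ge1$,
$$\frac1{j(j+1)}\le\lambda_j^{(k)}\le\frac{\big(2\sum_{i\le j+1}1/i\big)^{k-1}}{j(j+1)}.$$
For $k=1$, this is the Anderson–Darling spectrum [1].

In dimension $d$, the numbers $k_i$ of splits of $B(x)$ along each coordinate are multinomial. Given these numbers, the sides of $B(x)$ are independent. So $\Sigma=\mathbb E\bigotimes_i\Sigma^{(k_i)}$ and $\lambda_j=\mathbb E\prod_i\lambda_{j_i}^{(k_i)}$, which gives the claim. ∎

For a non-uniform design, we use the classical fact that inverses of nearly banded matrices are nearly banded [6]. We prove the version we need.

**Lemma 3.** *Let $p\in C^\infty([0,1]^d)$ and $f\in\mathcal W^s$. Then $h_t=\prod_{k\le t}(I-\gamma_k\Sigma_\mu)f$ satisfies $\|h_t\|\le C\tau_t^{-s/2}$.*

*Proof.* The functions $e_j(B)=(\phi_j)_B/\sqrt{\lambda_j}$, $j\in\mathcal J$, are orthonormal for $|B|\,d\nu$. Also,
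$$\langle\Sigma_\mu h,h'\rangle=\int(ph)_B\,h'_B\,p_B^{-1}|B|\,d\nu .$$
So in the basis $(\phi_j)_{j\in\mathcal J}$ of $\mathcal F$, we have $\Sigma_\mu=\Lambda^{1/2}\Gamma\Lambda^{1/2}\Gamma'$, where
$$\Lambda=\operatorname{diag}(\lambda_j),\qquad\Gamma_{jk}=\int e_je_k\,p_B^{-1}|B|\,d\nu,\qquad\Gamma'_{jk}=\langle p\phi_j,\phi_k\rangle .$$
Both $\Gamma$ and $\Gamma'$ are symmetric, with spectrum in a compact subset of $(0,\infty)$.

A matrix has *width $N$* if its entries vanish for $|j-k|_\infty>N$. Call it *nearly banded* if its operator distance to the matrices of width $N$ decays faster than any power of $N$.

By Jackson's theorem, there are polynomials $p_N$ of degree at most $N$ in each variable such that $\|p-p_N\|_\infty$ decays faster than any power. So $\Gamma'$ is nearly banded. With $\vartheta=1/p_+$, the function $\vartheta\sum_{i\le N}(1-\vartheta(p_N)_B)^i$ approximates $1/p_B$ uniformly, again faster than any power. It has degree $N^2$ in each coordinate. By Lemma 1 and orthogonality, substituting it for $1/p_B$ in $\Gamma$ gives a matrix of width $N^2$. So $\Gamma$ is nearly banded.

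The inverses are nearly banded too. Indeed, if $\Gamma_N$ is an approximation of width $N$ and $\vartheta$ is a small constant, then $\vartheta\sum_{i\le N}(I-\vartheta\Gamma_N)^i$ has width $N^2$ and approximates $\Gamma^{-1}$ faster than any power. The same holds for $\Gamma'$.

By the Schur test, a matrix of width $N$ and norm $\eta$ has norm at most $\eta(2N+1)^{d+dm}$ for $\|\cdot\|_{(m)}$. Summing over dyadic $N$, nearly banded matrices are bounded for every $\|\cdot\|_{(m)}$, $m\ge0$.

By Lemma 2, $\|\Lambda^{-1/2}h\|_{(m)}\le C\|h\|_{(m+1)}$. Inverting the four factors $k$ times, every polynomial $h\in\mathcal F$ can be written $h=\Sigma_\mu^kh'$ with $\|h'\|\le C\|h\|_{(2k)}$.

Fix an integer $k\ge s/2$, and split $f$ according to whether $\pi(j)\le\sqrt{\tau_t}$. The high part has norm at most $\tau_t^{-s/2}$, and the low part has $\|\cdot\|_{(2k)}$-norm at most $\tau_t^{k-s/2}$. We conclude by spectral calculus in $L^2(\mu)$, since $x^k\prod_{i\le t}(1-\gamma_ix)\le C\tau_t^{-k}$ on $[0,1]$. ∎

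### B.2 Regularity of the leaves

We measure the roughness of a box $B=\prod_i[y_i,z_i]$ by
$$\rho(B)=\prod_i\frac{\sqrt{z_i(1-y_i)}}{z_i-y_i},\qquad\text{so that}\quad|B|^{-1/2}\le\rho(B)\le|B|^{-1}.$$

**Lemma 4.** *(i) $M:=\sup_{x\in(0,1)^d}\mathbb E\min(\rho(B(x))^2,n)\le CL^D$.*

*(ii) For every leaf $B$ and $\lambda\ge1/n$, $\ \lambda\langle\mathbf 1_B,(\Sigma+\lambda)^{-1}\mathbf 1_B\rangle\le CL^d\sqrt\lambda\,|B|\rho(B)$.*

*Proof.* Let $\theta=1-1/L$. As in [2, Corollary 1], we approach a critical exponent at a logarithmic cost.

(i) In one dimension, write $\ell=x-y$ and $\ell'=z-x$. Since $z(1-y)\le x(1-x)+\ell+\ell'$,
$$\rho^{2\theta}\le\Big(\frac{x(1-x)}{\ell\ell'}\Big)^\theta+(\ell+\ell')^{-\theta}.$$
Both terms equal $1$ before any split. By direct integration, one split multiplies the conditional expectation of the first by $1/(1-\theta)=L$, and that of the second by at most $2L$. So $\mathbb E\rho^{2\theta}\le2(2L)^k$ after $k$ splits. By conditional independence of the sides, $\mathbb E\rho(B(x))^{2\theta}\le2^d(2L)^D$. Finally, $\min(\rho^2,n)\le e\rho^{2\theta}$.

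(ii) Let $u\le1/2$, $N\ge1$ and $\eta=\sqrt u/N$. We claim that $\sum_{j\ge N}\langle\mathbf 1_{[0,u]},\phi_j\rangle^2\le4\eta$. If $\eta\ge u$, this follows from Parseval's identity. Otherwise, let $g$ equal $1$ on $[0,u-\eta]$, vanish on $[u,1]$, and be linear in between. Then $\|\mathbf 1_{[0,u]}-g\|^2\le\eta$, and Legendre's equation gives
$$\sum_{j\ge N}\langle g,\phi_j\rangle^2\le N^{-2}\int_0^1x(1-x)g'(x)^2\,dx\le\eta .$$
This proves the claim, and the case $u\ge1/2$ is symmetric.

For an interval $I=[y,z]$, it follows that
$$\sum_{j\ge N}\langle\mathbf 1_I,\phi_j\rangle^2\le C\sqrt{z(1-y)}/N=C|I|\rho(I)/N .$$
The term $j=0$ is $|I|^2\le|I|\rho(I)$. Summing over dyadic blocks and multiplying over coordinates,
$$\sum_j\pi(j)^\theta\langle\mathbf 1_B,\phi_j\rangle^2\le CL^d|B|\rho(B).$$
To conclude, note that $\mathbf 1_B\in\mathcal F$, and that for $j\in\mathcal J$,
$$\frac\lambda{\lambda+\lambda_j}\le(\lambda/\lambda_j)^{\theta/2}\le C\sqrt\lambda\,\pi(j)^\theta.\qquad∎$$

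## C Properties of the empirical operators

### C.1 Comparison of norms

Let $\mu_n$ be the empirical law of the $X_i$, with scalar product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Set
$$v=L^2/n,\qquad\lambda_0=L^{D+3}/n,\qquad w_0(B)=|B|+v,\qquad w(B)=\mu_n(B)+v .$$
The symbol $\lambda_0$ always denotes this cutoff, not an eigenvalue. On $L^2(\nu)$, define $\|a\|_0^2=\int a^2w_0\,d\nu$ and $\|a\|_w^2=\int a^2w\,d\nu$. Since $1/w_0\le\min(\rho^2,n)$,
$$\sup_x\int\frac{\mathbf 1_B(x)}{w_0(B)}\,d\nu(B)\le M,\qquad vM=o(\lambda_0).\tag{4}$$
Let $S^*$ be the adjoint of $S$ for the norms $\|\cdot\|_0$ and $\|\cdot\|$. By Jensen's inequality and (4),
$$0\le\langle h,(\Sigma-SS^*)h\rangle=\int\frac v{w_0(B)}|B|h_B^2\,d\nu\le vM\|h\|^2 .$$
Therefore
$$\Sigma-\lambda_0\preccurlyeq SS^*\preccurlyeq\Sigma.\tag{5}$$

The next lemma is a variant of a standard comparison in kernel regression [16].

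**Lemma 5.** *There is an event $\mathcal E$, depending only on the $X_i$ and of probability at least $1-n^{-5}$, on which the following holds. For all boxes $B$ and all non-zero $(b,a)\in\mathbb R\times L^2(\nu)$, the function $h=b\mathbf 1_B+Sa$ satisfies*
$$c\le\frac{\|h\|_n^2+vb^2+\lambda_0\|a\|_0^2}{\|h\|^2+vb^2+\lambda_0\|a\|_0^2}\le C.\tag{6}$$
*In particular, $cw_0\le w\le Cw_0$.*

*Proof.* We use the following matrix Bernstein inequality [18, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le\eta$ and $\sum_i\mathbb EZ_i^2\preccurlyeq V$. For $x\ge\|V\|^{1/2}+\eta/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le8\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+\eta x/3}\Big).$$

Fix $B$ and a finite-dimensional space of pairs $(b,a)$, with squared norm $vb^2+\lambda_0\|a\|_0^2$. By (4), the map $(b,a)\mapsto h(x)$ is represented by a vector $k_x$ of squared norm at most $2/v$. Let
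$$\zeta_i=(I+\mathbb E\,k_X\otimes k_X)^{-1/2}k_{X_i},\qquad Z_i=(\zeta_i\otimes\zeta_i-\mathbb E\,\zeta_i\otimes\zeta_i)/n .$$
Take $\eta=2/L^2$, $x=1/2$, and $V=\eta(\mathbb E\,\zeta_1\otimes\zeta_1+e\otimes e)$ for a unit vector $e$. Then $\eta\le\|V\|\le2\eta$ and $\operatorname{Tr}V\le3n\eta$. So, with probability at least $1-24ne^{-L^2/36}$, all pairs in the space satisfy
$$\big|\|h\|_n^2-\|h\|_{L^2(\mu)}^2\big|\le\tfrac12\big(\|h\|^2_{L^2(\mu)}+vb^2+\lambda_0\|a\|_0^2\big).$$
The probability does not depend on the dimension. The statement therefore extends to all pairs, along an increasing sequence of subspaces with dense union.

A union bound gives (6) for the at most $(n+1)^{2d}$ boxes with corners on the grid of step $1/n$. Any other box differs from a grid box by a set covered by $2d$ grid boxes of volume $1/n$. This set has Lebesgue and empirical measure at most $Cv$. The resulting change in $h$ is absorbed by the term $vb^2$. ∎

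### C.2 The iteration

Equip $\mathbb R^n$ with $\langle\cdot,\cdot\rangle_n$, and identify a function with its sample values when needed. Let $Ja=(Sa(X_i))_i$. For the norm $\|\cdot\|_w$, the adjoint of $J$ is the leaf value:
$$J^*r(B)=\hat r(B):=\langle r,\mathbf 1_B\rangle_n/w(B).$$
The tree fitted to $r$ is $Q_tr=\sum_{B\in\Pi_t}\hat r(B)\mathbf 1_B$. Let $P_tr$ be its restriction to the sample, and let $\mathbb E_\Pi$ denote expectation over the trees. Then $0\preccurlyeq P_t\preccurlyeq I$ and
$$\langle r,P_tr\rangle_n=\sum_{B\in\Pi_t}\hat r(B)^2w(B),\qquad\mathbb E_\Pi Q_t=SJ^*,\qquad H:=\mathbb E_\Pi P_t=JJ^* .$$
With labels $y\in\mathbb R^n$, boosting reads $r_0=y$, $r_t=(I-\gamma_tP_t)r_{t-1}$ and $F_t=F_{t-1}+\gamma_tQ_tr_{t-1}$. It is linear in $y$.

For $0\le t\le T$, define
$$q_{t,T}(x)=\prod_{k=t+1}^T(1-\gamma_kx),\qquad g_{t,T}(x)=\frac{1-q_{t,T}(x)}x,$$
$$G_{t,T}=SJ^*g_{t,T}(H),\qquad U_{t,T}h=h-G_{t,T}h=q_{t,T}(SJ^*)h .$$
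Then $\mathbb E_\Pi[F_T\mid\Pi_1,\dots,\Pi_t]=F_t+G_{t,T}r_t$. The increments of this martingale are $\gamma_tU_{t,T}(Q_t-SJ^*)r_{t-1}$. Hence $\mathbb E_\Pi F_T=G_{0,T}y$, and the variance due to the trees is
$$\mathcal V(y):=\mathbb E_\Pi\|F_T-G_{0,T}y\|^2=\sum_{t=1}^T\gamma_t^2\,\mathbb E_\Pi\|U_{t,T}(Q_t-SJ^*)r_{t-1}\|^2.\tag{7}$$

Write $\|h\|_+^2=\|h\|^2+\|h\|_n^2$, and define
$$K(h,\lambda)=\inf_a\big\{\|h-Sa\|_+^2+\lambda\|a\|_0^2\big\}.$$
Let $K_0$ be the same infimum with $\|\cdot\|$ in place of $\|\cdot\|_+$. For $\lambda\ge\lambda_0$, the formula for the minimum of ridge regression and (5) give
$$K_0(h,\lambda)=\lambda\langle h,(SS^*+\lambda)^{-1}h\rangle\le2\lambda\langle h,(\Sigma+\lambda)^{-1}h\rangle.\tag{8}$$
On $\mathcal E$, the same formula gives
$$\lambda\langle h,(H+\lambda)^{-1}h\rangle_n=\min_a\big\{\|h-Ja\|_n^2+\lambda\|a\|_w^2\big\}\le CK(h,\lambda).\tag{9}$$

**Lemma 6.** *Suppose that $u=1+\tau_T-\tau_t\le1/\lambda_0$, and drop the indices $t,T$. On $\mathcal E$,*

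*(i) $\|Gh\|_+^2\le C\langle h,\min(1,uH)h\rangle_n$;*

*(ii) $\|J^*g(H)h\|_w^2\le CuK(h,1/u)$;*

*(iii) $\|Uh\|_+^2\le CK(h,1/u)$.*

*Proof.* On $[0,1]$, we have $0\le q(x)\le\min(1,e^{1-ux})$ and $0\le xg(x)\le\min(1,ux)$. By (6),
$$\|Sa\|_+^2\le C\big(\|Ja\|_n^2+\|a\|_w^2/u\big).$$
Apply this to $a=J^*g(H)h$. Since $x^2g^2+xg^2/u\le2\min(1,ux)$, we get (i). Part (ii) follows from $xg^2\le2/(x+1/u)$ and (9).

For (iii), take any $a$. By (i), $\|U(h-Sa)\|_+\le C\|h-Sa\|_+$. Also, $USa=Sq(J^*J)a$, so the display above gives $\|USa\|_+^2\le C\|a\|_w^2/u$. Minimize over $a$. ∎

### C.3 Regularity of the trees

**Lemma 7.** *Let $A=H+\lambda_0I$ and $\tilde\rho=\min(\rho,\lambda_0^{-1/2})$. On $\mathcal E$, for all $r\in\mathbb R^n$ and $\lambda\ge\lambda_0$,*

*(i) $K(Q_tr,\lambda)\le C\langle r,P_tr\rangle_n$ and $K(Q_tr,\lambda)\le CL^d\sqrt\lambda\sum_{B\in\Pi_t}\tilde\rho(B)\hat r(B)^2w(B)$;*

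*(ii) $\mathbb E_\Pi K(Q_tr,\lambda)\le CL^{d+D}\sqrt\lambda\,\langle r,HA^{-1/2}r\rangle_n$;*

*(iii) condition (1) holds with $\alpha=1/2$ and $R=L^{d+D+2}$.*

*Proof.* (i) Since $\sqrt{K(\cdot,\lambda)}$ is a seminorm and there are $2^D$ leaves, it suffices to bound $K(\mathbf 1_B,\lambda)$. Taking $a=0$ gives $K(\mathbf 1_B,\lambda)\le Cw(B)$. This proves the first bound, and the second when $\rho(B)\ge\lambda_0^{-1/2}$. Otherwise, (6), (8) and Lemma 4 give
$$K(\mathbf 1_B,\lambda)\le CL^d\sqrt\lambda\,|B|\rho(B)+Cv .$$
The last term is absorbed, because $\sqrt\lambda\,w_0(B)\rho(B)\ge\sqrt{\lambda_0}\cdot2\sqrt{v|B|}\cdot|B|^{-1/2}\ge v$.

(ii) Define $W\succcurlyeq0$ by $\langle r',Wr\rangle_n=\int\tilde\rho\,\hat r'\hat r\,w\,d\nu$. Since $\hat r'(B)^2w(B)\le\mu_n(r'^2\mathbf 1_B)$, Cauchy–Schwarz and Lemma 4 give
$$\langle r',Wr\rangle_n^2\le\int\tilde\rho^2\hat r'^2w\,d\nu\int\hat r^2w\,d\nu\le M\|r'\|_n^2\,\langle r,Hr\rangle_n .$$
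So $W^2\preccurlyeq MH$. By operator monotonicity of the square root, $W\preccurlyeq\sqrt M H^{1/2}$. We also have $W\preccurlyeq\lambda_0^{-1/2}H$.

Split $r$ along the eigenvalues of $H$ above and below $\lambda_0$. Use the first bound on the upper part and the second on the lower part. This gives $W\preccurlyeq2\sqrt{2M}\,HA^{-1/2}$, and (ii) follows from (i).

(iii) On $[0,1]$, we have $(x+\lambda_0)^{-1/2}\le3\sum_\lambda\sqrt\lambda/(x+\lambda)$, where $\lambda$ ranges over the $O(L)$ values $2^k\lambda_0\le2$, $k\ge0$. By (9),
$$\langle P_tr,A^{-1/2}P_tr\rangle_n\le C\sum_\lambda\lambda^{-1/2}K(Q_tr,\lambda).$$
Take expectations and apply (ii). ∎

## D Proof of Theorem 1

Take $c_0=d+D+3$, so that $\gamma_t\le1/R$ and $\tau\le1/\lambda_0$. We always have $|\hat r(B)|\le n\|r\|_n$, so $\|F_T\|_\infty\le n^2\|Y\|_n$. The complement of $\mathcal E$ thus contributes $O(1/n)$ to the risk.

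Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot\,]$. By linearity in the labels,
$$\mathcal R(f_*)\le C\,\mathbb E'\big[\|U_{0,T}f_*\|^2+\mathcal V(f_*)+\|G_{0,T}\varepsilon\|^2+\mathcal V(\varepsilon)\big]+C/n .\tag{10}$$

**Step 1: bias.** We show that for all $t\le T$,
$$\mathbb E'\|U_{0,t}f_*\|_+^2\le C(\tau_t^{-s}+\lambda_0).\tag{11}$$
By truncating the schedule, it suffices to treat $t=T$. If $s\le1$, then Lemma 6, (8) and Lemma 2 bound the left-hand side by
$$C\,\mathbb EK(f_*,1/\tau)\le CK_0(f_*,1/\tau)\le C\tau^{-s}.$$

Suppose now that $s>1$. For a fixed bounded function $h$, let $b(B)=\mu(h\mathbf 1_B)/(\mu(B)+v)$, and write
$$(SJ^*-\Sigma_\mu)h=S(\hat h-b)+(Sb-\Sigma_\mu h).$$
The argument for (5), carried out in $L^2(\mu)$, gives $\mathbb E\|Sb-\Sigma_\mu h\|_+^2\le C\lambda_0^2\|h\|^2$. Next,
$$w(B)\big(\hat h(B)-b(B)\big)=(\mu_n-\mu)\big((h-b(B))\mathbf 1_B\big),$$
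and this has second moment at most $\mu(h^2\mathbf 1_B)/n$. By (4), $\mathbb E'\|\hat h-b\|_0^2\le CM\|h\|^2/n$. Hence, for $\lambda\ge\lambda_0$,
$$\mathbb E'K\big((SJ^*-\Sigma_\mu)h,\lambda\big)\le C\lambda\lambda_0\|h\|^2 .$$

With $h_t$ as in Lemma 3 for $f=f_*$, a telescoping sum gives
$$U_{0,T}f_*-h_T=-\sum_{t=1}^T\gamma_tU_{t,T}(SJ^*-\Sigma_\mu)h_{t-1}.$$
Since $\|h_{t-1}\|\le C\tau_{t-1}^{-1/2}$, Lemma 6 and Minkowski's inequality yield
$$\big(\mathbb E'\|U_{0,T}f_*-h_T\|_+^2\big)^{1/2}\le C\sqrt{\lambda_0}\sum_t\frac{\gamma_t}{\sqrt{\tau_{t-1}(1+\tau-\tau_t)}}\le C\sqrt{\lambda_0}\int_0^\tau\frac{du}{\sqrt{u(\tau-u)}} .$$
The integral does not depend on $\tau$, and $\mathbb E\|h_T\|_+^2\le C\tau^{-s}$. This proves (11).

**Step 2: jumps of the trees.** Take $r_0=f_*$, and apply Theorem 3 with $\alpha=1/2$, conditionally on the design. Since a variance is at most a second moment, Lemma 6 bounds the $t$-th expectation in (7) by $C\,\mathbb E_\Pi K(Q_tr_{t-1},1/u)$, where $u=1+\tau-\tau_t$.

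If $\tau_t\le\tau/2$, then $u\ge\tau/2$ and we use Lemma 7(ii). Otherwise, we use the first bound of Lemma 7(i). On $\mathcal E$, this gives
$$\mathcal V(f_*)\lesssim\frac1{\sqrt\tau}\sum_t\gamma_t^2\,\mathbb E_\Pi\langle r_{t-1},HA^{-1/2}r_{t-1}\rangle_n+\frac1\tau\sum_t\gamma_t^2\tau_t\,\mathbb E_\Pi\langle r_{t-1},Hr_{t-1}\rangle_n .$$
Writing $r_{t-1}=\bar r_{t-1}+\xi_{t-1}$, the two conclusions of Theorem 3 show that
$$\mathcal V(f_*)\lesssim\Phi/\sqrt\tau+\Phi'/\tau .$$

To bound $\Phi$ and $\Phi'$, let $t'$ be the largest index at most $t-1$ with $\tau_{t'}\le\max(1,\tau_t/2)$. Then $\tau_{t'}\ge\tau_t/4$ and $1+\tau_{t-1}-\tau_{t'}\ge\tau_t/2$. We have $\bar r_{t-1}=q_{t',t-1}(H)\bar r_{t'}$, and $\bar r_{t'}$ is the restriction of $U_{0,t'}f_*$ to the sample. For $\beta\in\{1/2,1\}$, (11) therefore gives
$$\mathbb E'\langle\bar r_{t-1},H^\beta\bar r_{t-1}\rangle_n\le C\tau_t^{-\beta}(\tau_t^{-s}+\lambda_0).$$
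Consequently,
$$\mathbb E'\mathcal V(f_*)\lesssim\frac1{\sqrt\tau}\sum_t\frac{\gamma_t^2}{\sqrt{\tau_t}}(\tau_t^{-s}+\lambda_0)\le\frac1{\sqrt\tau}\sum_t\frac{\gamma_t^2}{\tau_t^{\,s+1/2}}+2\lambda_0 .$$

**Step 3: label noise.** Take $r_0=\varepsilon$. Each step lowers $\mathbb E_\Pi\|r_t\|_n^2$ by at least $\gamma_t\mathbb E_\Pi\langle r_{t-1},Hr_{t-1}\rangle_n$. On $\mathcal E$, equation (7), Lemmas 6 and 7(i), and Jensen's inequality give
$$\mathcal V(\varepsilon)\le C\big(\|\varepsilon\|_n^2-\|q_{0,T}(H)\varepsilon\|_n^2\big)\le C\langle\varepsilon,\min(1,\tau H)\varepsilon\rangle_n .$$
By Lemma 6(i), the same bound holds for $\|G_{0,T}\varepsilon\|^2$.

Let $\lambda=1/\tau$, so that $\min(1,\tau H)\preccurlyeq2H(H+\lambda)^{-1}$. Let $k_x(B)=\mathbf 1_B(x)/w_0(B)$, which represents $a\mapsto Sa(x)$ for $\|\cdot\|_0$. By (6),
$$\langle\varepsilon,H(H+\lambda)^{-1}\varepsilon\rangle_n=\sup_a\big\{2\langle\varepsilon,Sa\rangle_n-\|Sa\|_n^2-\lambda\|a\|_w^2\big\}\le C\Big\|(S^*S+\lambda)^{-1/2}\frac1n\sum_i\varepsilon_ik_{X_i}\Big\|_0^2 .$$
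The vectors $\varepsilon_ik_{X_i}$ are independent and centered, and $S^*S=\int k_x\otimes k_x\,dx$. By (5) and Lemma 2, the expectation of the right-hand side is at most
$$\frac Cn\sum_j\min(1,\tau\lambda_j)\le\frac Cn\sum_j(\tau\lambda_j)^{(1+1/L)/2}\lesssim\frac{\sqrt\tau}n .$$
Insert the three steps in (10), and note that $\lambda_0\lesssim\sqrt\tau/n$. ∎

## E Proof of Theorem 2

The noise is centered given the design and the trees, so
$$\mathcal R(f_*)\ge p_-\,\mathbb E\big[\|f_*-G_{0,T}f_*\|^2+\mathcal V(f_*)+\|G_{0,T}\varepsilon\|^2\big].\tag{12}$$
The constant $\delta$ is taken small enough for Steps 0 and 2.

**Step 0: short runs.** Suppose that $\tau\le1+\delta$, and take $r_0=f_*$. On $\mathcal E$, we have $\|Q_tr\|\le C\|r\|_n$. So $\|G_{0,T}f_*\|\le C\delta\|f_*\|_\infty\le\|f_*\|/2$, and $\mathcal R(f_*)\ge c$. In Steps 1 and 2, we assume $\tau>1+\delta$.

**Step 1: label noise.** Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $y_i$. Given the design, the expectation of $\|G_{0,T}\varepsilon\|^2$ is $\frac{\sigma^2}n\sum_i\|G_{0,T}y_i\|^2$.

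Work on $\mathcal E$, and let $i^2\le\min(\tau,1/(L\lambda_0))$. By Lemma 2 and (5), there is an $i$-dimensional space on which $\|Sa\|^2\ge ci^{-2}\|a\|_0^2$. By (6), we have $\|Ja\|_n^2\ge ci^{-2}\|a\|_w^2$ on that space. Hence $x_i\ge ci^{-2}$.

Write $g=g_{0,T}$. Then $G_{0,T}y_i=Sa$ with $a=g(x_i)J^*y_i$, so that $\|Ja\|_n=x_ig(x_i)$ and $\|a\|_w^2=x_ig(x_i)^2$. Using (6) again,
$$\|G_{0,T}y_i\|^2\ge\big(x_ig(x_i)\big)^2\big(c-C\lambda_0/x_i\big)\ge c\big(1-e^{-(\tau-1)x_i}\big)^2\ge c .$$
Summing over these $i$ gives $\mathcal R(f_*)\gtrsim\sqrt{\bar\tau}/n$.

If $\tau>1/\lambda_0$, this bound is $\gtrsim n^{-1/2}$, while all the other terms in the theorem are $\lesssim n^{-1/2}$. Both parts then follow, the second by taking $f_*$ to be the first coordinate. We assume $\tau\le1/\lambda_0$ from now on.

**Step 2: jumps of the trees.** The mechanism comes from the lower bound of [2], where one step of SGD makes the iterate irregular. We need a quantitative version.

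*Early trees have jumps.* With positive probability, the $\mu$-means of $f_*$ on the leaves are not all equal. Otherwise, $\tilde f=f_*-\mu(f_*)$ would satisfy $\Sigma(p\tilde f)=0$. By Lemma 2, $p\tilde f$ would be orthogonal to $\mathcal F\ni\tilde f$, forcing $\tilde f=0$.

When the means are not all equal, they differ on two adjacent leaves. So there is $\kappa>0$ such that, with probability at least $\kappa$, the tree has these properties:

- all leaves have volume at least $\kappa$;
- two leaves share a face $\{x_i=z\}\times\Delta$, where $\Delta$ has $(d-1)$-volume at least $\kappa$ (taken to be $1$ if $d=1$);
- the $\mu$-means of $f_*$ on these two leaves differ by at least $\kappa$.

Take $r_0=f_*$, let $t\le t_0$, and write $r=r_{t-1}$. Then $\|r-f_*\|_n\le\delta\|f_*\|_\infty$. On $\mathcal E$, for $\delta$ small enough, this gives $|\hat r(B)-\hat f_*(B)|\le\kappa/8$ whenever $|B|\ge\kappa$. By Chebyshev's inequality, $\hat f_*(B)$ is within $\kappa/8$ of the $\mu$-mean with probability $1-o(1)$, uniformly over such boxes $B$.

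Since $\Pi_t$ is independent of the design, the following event has probability at least $\kappa/2$: $\mathcal E$ holds, $\Pi_t$ has the three properties, and $Q_tr$ jumps by at least $\kappa/2$ across the face. We work on this event.

*The expected correction is regular.* With $q=q_{t,T}$ and $g=g_{t,T}$,
$$U_{t,T}(Q_t-SJ^*)r=Q_tr-Sa,\qquad a=J^*g(H)P_tr+J^*q(H)r .$$
Every leaf has $\rho(B)\le1/\kappa$, and $\|r\|_n\le\|f_*\|_\infty$. Lemmas 6(ii) and 7(i) thus give $\|a\|_0^2\le CL^d\sqrt\tau$.

*A regular function cannot cancel a jump.* Let $\eta=L^{-d-D-1}\tau^{-1/2}\ge1/n$, and define
$$\chi_0=\mathbf 1_{(z-\eta,z)}-\mathbf 1_{(z,z+\eta)},\qquad\chi(x)=\chi_0(x_i)\,\mathbf 1_\Delta\big((x_k)_{k\ne i}\big).$$
All sides of the leaves have length at least $\kappa$. Hence $z\in[\kappa,1-\kappa]$, and $\chi$ is supported in the two leaves. It follows that $|\langle Q_tr,\chi\rangle|\ge\kappa^2\eta/2$. Also, $\|\chi\|^2\le2\eta$.

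Since $\chi_0$ has mean zero, only indices with $j_i\ge1$ appear in $\chi$. For these, Lemma 2 gives $\lambda_j\le CL^D(\lambda^{(1)}_{j_i}+n^{-2})$. Moreover,
$$\langle\chi_0,\Sigma^{(1)}\chi_0\rangle=\int_0^1\frac{\big(\int_0^u\chi_0\big)^2}{u(1-u)}\,du\le C\eta^3 .$$
So $\langle\chi,\Sigma\chi\rangle\le CL^D\eta^3$. By (5),
$$|\langle Sa,\chi\rangle|\le\|a\|_0\,\langle\chi,\Sigma\chi\rangle^{1/2}\le C\big(L^{d+D}\sqrt\tau\,\eta^3\big)^{1/2}=C\eta/\sqrt L\le\kappa^2\eta/4 .$$
By Cauchy–Schwarz, $\|Q_tr-Sa\|^2\ge\kappa^4\eta/32$. Summing over $t\le t_0$ in (7),
$$\mathbb E\,\mathcal V(f_*)\ge\frac{\kappa^5\eta}{64}\sum_{t\le t_0}\gamma_t^2\gtrsim\frac1{\sqrt\tau}\sum_{t\le t_0}\gamma_t^2 .$$
Together with Step 1 and (12), this proves part 1.

**Step 3: bias.** Let $l=\lceil L^D\sqrt\tau\rceil$, $j=(l,0,\dots,0)$ and $f_*=\frac12l^{-s}\phi_j$. Since $\|\phi_j\|_\infty=\sqrt{2l+1}$, we have $f_*\in\mathcal W^s$. Also, $G_{0,T}f_*=Sa$ with $\|a\|_w^2\le\tau\|f_*\|_n^2$.

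By Markov's inequality, with probability at least $1/3$, the event $\mathcal E$ holds and $\|f_*\|_n^2\le2p_+\|f_*\|^2$. In that case, (5) and Lemma 2 give
$$|\langle Sa,\phi_j\rangle|\le C\sqrt{\tau\lambda_j}\,\|f_*\|\le\|f_*\|/2 .$$
By (12), $\mathcal R(f_*)\ge c\,l^{-2s}\gtrsim\tau^{-s}$, which proves part 2. ∎

## F Proof of Theorem 4

For the upper bound, replace $\varepsilon$ in Appendix D by $\varepsilon'=Y-f_*(X)$. That proof uses only two properties of the noise. The first is that its conditional second moment is bounded, which holds because $f^\circ$ and $f_*$ are bounded. The second is that $\mathbb E[\varepsilon'k_X]=0$, which holds because $f^\circ-f_*$ is $\mu$-orthogonal to the indicator of every leaf.

For the lower bound, (12) becomes
$$\mathbb E\|F_T-f_*\|_{L^2(\mu)}^2\ge p_-\,\mathbb E\big[\|f_*-G_{0,T}f^\circ\|^2+\mathcal V(f^\circ)+\|G_{0,T}\varepsilon\|^2\big].$$
The functions $f^\circ$ and $f_*$ have the same $\mu$-mean on every leaf. Steps 0 to 2 of Appendix E therefore apply with $r_0=f^\circ$, and with $\|f^\circ\|_\infty$ in place of $\|f_*\|_\infty$. ∎
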